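# Control over a Reciprocal Fading Loop Without Channel State Information: Stabilizability and Optimal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract—** The uplink–downlink control loop of joint design of communication and control (JDCC) is studied when no node has channel state information (CSI). A base station (BS) with $M\ge2$ antennas controls a scalar linear plant with pole $a$. The controlled device only scales its state and its received sample by fixed gains. Each link carries one symbol per interval, and the Rayleigh channel is identical on the two links but independent across intervals. Linear BS policies achieve mean-square stability only when $|a|^2<M+1$. It is proved that a nonlinear BS policy stabilizes *every* $a$ with finite power. The policy uses the round trip to run Newton's iteration on the plant state and then holds the state near a circle. A matching converse is derived over all causal BS policies. For fixed $M$, optimized device gains and $|a|\to\infty$, the results show that: (1) the minimum control variance is $\Theta(|a|^4\log|a|\log\log|a|)$ times the process-noise variance, and (2) the minimum average SNR on each link is $\Theta(|a|^6\log|a|\log\log|a|)$, whereas $O(|a|^2)$ suffices with CSI.

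**Index Terms—** Channel reciprocity, joint design of communication and control (JDCC), multiplicative noise, Newton's iteration, noncoherent control.

## I. Introduction

Cellular infrastructure is increasingly expected to control physical devices as well as to carry data. In the JDCC model of Gan, Ouyang, and Liu [1], a controllable device (CD) reports its state to a multi-antenna BS. The BS returns a command while also serving a communication user (CU). Under time-division duplexing, the report and the command pass through the same channel vector.

The analysis in [1] assumes that the BS knows this vector. Its numerical example, however, allots one uplink symbol to each control interval. If the channel changes between intervals, no symbol is left for a pilot. This paper asks whether reciprocity alone can close the loop, and at what cost.

### A. Prior Works

The related literature falls into three groups.

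*1) Control over known channels:* In [1], a rate-distortion model gives the steady-state variance of the two-hop loop and its trade-off with communication delay. Beamforming for a closed-loop cost is developed in [2], and stabilization over Gaussian relay networks is studied in [3]. These works do not treat a channel that is unknown and redrawn in every interval.

*2) Control with multiplicative noise:* An unknown Gaussian actuation gain limits the growth rate that can be stabilized in mean square. This is the uncertainty threshold principle [4], [5]. An unknown observation gain also imposes a limit. For a real scalar plant with a perfect actuator and Gaussian observation gain, Ding, Peres, Ranade, and Zhai [6] proved that no policy, linear or not, stabilizes a sufficiently large pole. Their paper is the closest to this one. It does not consider one noise acting on both observation and actuation.

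*3) Pilot-free transmission:* The controller in [7] avoids pilots by observing the state directly and predicting a temporally correlated channel. Retrodirective arrays [8] use reciprocity to return a signal to its source without estimating the channel. They cancel the channel phase but leave a random gain in the loop.

### B. Motivations and Contributions

Without CSI, the JDCC loop suffers from both impairments of the second group, so one might expect a lower threshold than under either alone. We prove that there is no threshold. All results concern a scalar plant, a fixed-gain CD, $M\ge2$, and exactly reciprocal Rayleigh fading that is independent across intervals.

- We reduce the loop to a scalar recursion in which the BS acts through the inverse of the unknown state. Linear policies stabilize this loop exactly when $|a|^2<M+1$. Without reciprocity, no policy stabilizes it.
- We construct a nonlinear policy that stabilizes every pole with finite power. The construction serves the CD only.
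- We prove a converse for all causal BS policies, including those that also serve a CU. For fixed $M$ and large $|a|$, it matches the construction within a constant factor, including both logarithmic factors.

One phase of the policy is Newton's iteration for the polar factor with geometric-mean scaling. This iteration comes from numerical linear algebra and is related to Zolotarev's approximations [9], [10]. Making a state predictable before cancelling it recalls Witsenhausen's signaling strategy [11]. The converse shares with [6] the idea of following conditional densities on intervals. To our knowledge, the use of a reciprocal channel to execute the iteration, and the resulting scaling laws, are new.

### C. Organization and Notations

Section II gives the model. Section III presents the benchmarks and the stabilizing policy. Section IV gives the converse, and Section V concludes. The two main proofs are in the appendices.

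*Notation:* Logarithms are natural unless a base is shown. We write $A=|a|>1$ and $\Lambda=\log A\,\log\log A$. The symbol $C$ denotes a positive constant that depends only on $M$ and may change between occurrences. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

## II. System Model and Performance Metrics

This section specifies the loop and reduces it to a scalar recursion.

### A. System Model

As in [1], the plant is $x_{n+1}=ax_n+bu_n+w_n$, with $b\ne0$ and $w_n\sim\mathcal{CN}(0,\sigma_w^2)$, $\sigma_w>0$. The CD transmits a fixed nonzero multiple of $x_n$. It applies a fixed nonzero multiple of its received sample as $u_n$. All processing therefore takes place at the BS.

Absorbing these two gains, $b$, and the path loss into the signals gives

$$\mathbf y_n=\mathbf h_nx_n+\mathbf z_n,\qquad x_{n+1}=ax_n+\mathbf h_n^H\mathbf t_n+\xi_n. \tag{1}$$

Here $\mathbf h_n\sim\mathcal{CN}(\mathbf 0,\mathbf I_M)$, $\mathbf z_n\sim\mathcal{CN}(\mathbf 0,\nu^2\mathbf I_M)$ and $\xi_n\sim\mathcal{CN}(0,\sigma^2)$. These variables are independent of each other, across time, and of $x_0$, which has a finite second moment. We have $\sigma^2=\sigma_w^2+\sigma_d^2$, where $\sigma_d^2$ is the downlink noise referred to the plant. Choosing the two CD gains amounts to choosing $\nu>0$ and $\sigma_d>0$.

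The downlink channel is written $\mathbf h_n^H$, as in [1]. For a physical channel $\mathbf h_n^T$, this means that the BS conjugates its transmit vector and the CD conjugates its received sample.

A *policy* chooses $\mathbf t_n\in\mathbb C^M$ as a measurable function of $\mathbf y_0,\dots,\mathbf y_n$ and an independent random seed. The seed may contain data for a CU. No node observes $\mathbf h_n$.

### B. Performance Metrics

The control variance and the transmit power are

$$V=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E|x_k|^2,\qquad P=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\|\mathbf t_k\|^2 .$$

A policy is *stabilizing* if $V<\infty$. The average link SNRs are $\mathrm{SNR}^{\rm up}=V/\nu^2$ and $\mathrm{SNR}^{\rm dn}=P/\sigma_d^2$. The effective noise of the loop is

$$W=\sigma^2+A^2\nu^2 .$$

### C. Equivalent Scalar Loop

Let $\mathcal F_n$ be generated by the seed, $x_0,\dots,x_n$ and $\mathbf y_0,\dots,\mathbf y_{n-1}$. Define

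$$\rho_n=|x_n|,\quad q_n=\rho_n^2+\nu^2,\quad G_n=\|\mathbf y_n\|^2/q_n,\quad c_n=\mathbf y_n^H\mathbf t_n/a .$$

**Lemma 1 (Round-Trip Identity).** Given $\mathcal F_n$, we have $\mathbf y_n\sim\mathcal{CN}(\mathbf 0,q_n\mathbf I_M)$, so that $G_n\sim\mathrm{Gamma}(M,1)$. Moreover,

$$x_{n+1}=ax_n\Big(1+\frac{c_n}{q_n}\Big)+s_n\zeta_n,\qquad s_n^2=\sigma^2+\frac{\nu^2\|\mathbf t_n\|^2}{q_n}, \tag{2}$$

where $\zeta_n\sim\mathcal{CN}(0,1)$ is independent of $(\mathcal F_n,\mathbf y_n)$.

*Proof:* The first claim follows from (1). Given $(\mathcal F_n,\mathbf y_n)$, the channel is Gaussian with mean $\bar x_n\mathbf y_n/q_n$ and covariance $(\nu^2/q_n)\mathbf I_M$. Substitution in (1) gives (2). ∎

The BS can give $c_n$ any value $c$ by sending $\mathbf t_n=ac\,\mathbf y_n/\|\mathbf y_n\|^2$. We call this *applying $c$*, and we call $\mathbf t_n=\mathbf 0$ *idling*. If the additive noises are ignored, applying $c$ maps the state magnitude by

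$$\rho\mapsto A\,|\rho+c/\rho| . \tag{3}$$

The fading does not appear in this map. It only obscures the value of $\rho$, which the BS sees through $\|\mathbf y_n\|^2=q_nG_n$.

## III. Stabilization Without CSI

We first record three benchmarks and then construct the nonlinear policy.

### A. Benchmark Limits

*1) Known channel:* A BS with CSI can send $\mathbf t_n=-a\mathbf h_n\mathbf h_n^H\mathbf y_n/\|\mathbf h_n\|^4$ when $\|\mathbf h_n\|^2\ge1/(2A)$, and idle otherwise. It idles with probability at most $1/(4A^2)$, and $\mathbb E\|\mathbf h_n\|^{-2}\le1$. This gives $V\le4W/3$ and $P\le4A^2W$. With $\sigma_d^2=A^2\nu^2=\sigma_w^2$, both SNRs are $O(A^2)$.

*2) No reciprocity:* Suppose the downlink channel is an independent copy of $\mathbf h_n$. Then $\mathbb E|x_{n+1}|^2=A^2\mathbb E|x_n|^2+\mathbb E\|\mathbf t_n\|^2+\sigma^2$, so no policy is stabilizing.

*3) Linear policies:* These have a threshold of the type found in [4] and [6].

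**Theorem 1 (Linear Threshold).** A stabilizing policy $\mathbf t_n=\sum_{k\le n}\mathbf K_{n,k}\mathbf y_k$ with deterministic matrices exists if and only if $A^2<M+1$.

*Proof:* Write $\mathbf K=\mathbf K_{n,n}$. In $x_{n+1}$, the term $(a+\mathbf h_n^H\mathbf K\mathbf h_n)x_n$ is orthogonal to the terms containing $\mathbf z_n$ or $\xi_n$. It is also orthogonal to the contribution of past observations, which is odd in $\mathbf h_n$. Furthermore,

$$\mathbb E|a+\mathbf h_n^H\mathbf K\mathbf h_n|^2=|a+\operatorname{tr}\mathbf K|^2+\|\mathbf K\|_F^2\ge\frac{A^2}{M+1}.$$

Thus $\mathbb E|x_{n+1}|^2\ge\frac{A^2}{M+1}\mathbb E|x_n|^2+\sigma^2$, which proves necessity. The policy $\mathbf t_n=-a\mathbf y_n/(M+1)$ attains this contraction factor with a constant additive term. ∎

### B. A Nonlinear Policy for Every Pole

The map (3) has a critical point that the BS can place where it likes. Near that point, uncertainty about $\rho$ is squared.

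**Lemma 2 (Focusing and Locking).** Let $\rho>0$.

(a) If $\rho\in[\ell_-,\ell_+]$ and $c=\ell_-\ell_+$, then $2\sqrt c\le\rho+c/\rho\le\ell_-+\ell_+$.

(b) If $c=-r^2e^{i\phi}$ and $r'=2Ar\sin(\phi/2)$, then

$$A^2|\rho+c/\rho|^2=r'^2+A^2(\rho-r^2/\rho)^2 .$$

*Proof:* Part (a) follows from the convexity of $\rho+c/\rho$. Part (b) follows by expanding the square. ∎

Part (a) is a scaled Newton step [9], [10]. It enlarges the state but makes its magnitude predictable. Part (b) then moves the state to a chosen radius $r'$, and turns an error $d$ into an error of order $A^2d^2/r'$.

We describe the policy for large $A$, in units where $W=1$. Put

$$L=\lceil4\log\log A\rceil,\quad Q=A^L,\quad K^2=200\log Q,\quad N=\lceil Q^{120}\rceil .$$

The BS runs consecutive episodes. Each has four phases, with time counted from the start of the episode.

*1) Excitation ($n=0$):* Send $\mathbf t_0=(Q^{50},0,\dots,0)^T$.

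*2) Listening ($1\le n\le40$):* Idle and record $\hat\rho=\max_n\|\mathbf y_n\|$. Then set $(\ell_-,\ell_+)=(\hat\rho/Q,\,Q\hat\rho)$.

*3) Focusing ($L$ steps):* If $\|\mathbf y_n\|\ge\ell_-/Q$, apply $c=\ell_-\ell_+$ and replace $(\ell_-,\ell_+)$ by $(2A\sqrt{c},\,A(\ell_-+\ell_+))$. Otherwise idle and multiply both endpoints by $A$. In either case, then multiply $\ell_\pm$ by $e^{\pm1/Q}$.

*4) Locking (steps $j=0,\dots,N$, at times $n=41+L+j$):* Start with radius $r_0=\ell_-$ and tolerance $d_0=r_0/(9A)$. Define

$$T_j=Q(1+0.8^jd_0),\quad \gamma_j=r_j/\|\mathbf y_n\|,\quad d_j^\sharp=d_j/2+K(3+2\gamma_j).$$

At step $j$, use the first rule that applies.

- If $j=N$, or $d_j>T_j$, or $\|\mathbf y_n\|>QT_j$, idle and end the episode.
- If $\gamma_j\le Q$ and $d_j^\sharp\le Ad_j$, set $(r_{j+1},d_{j+1})=(9A^2d_j,\,d_j^\sharp)$. Apply $c=-r_j^2e^{i\phi}$, where $2Ar_j\sin(\phi/2)=r_{j+1}$.
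- Otherwise idle and set $(r_{j+1},d_{j+1})=(Ar_j,Ad_j)$.

Both updates preserve

$$9Ad_j\le r_j\le18A^2d_j, \tag{4}$$

so the angle $\phi$ always exists.

**Theorem 2 (Achievability).** Let $M\ge2$ and $\sigma,\nu>0$. For every $A>1$, some policy has $V<\infty$ and $P<\infty$. There is also $A_0=A_0(M)$ such that, for $A\ge A_0$, the policy above satisfies

$$V\le CA^4\Lambda W,\qquad P\le CA^6\Lambda W .$$

*Proof:* See Appendix A. ∎

**Remark 1.** The orders can be read as follows. An error $d$ contracts only at a radius of order $A^2d$, which accounts for $A^4$. Regaining a lost lock takes of order $\log\log A$ steps, each multiplying the state by about $A$. A loss of lock must therefore have probability $e^{-\Omega(\Lambda)}$. Under Gaussian noise, this requires a margin $d^2$ of order $\Lambda W$.

## IV. Fundamental Limits Without CSI

The next theorem shows that every policy pays both costs in Remark 1.

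**Theorem 3 (Converse).** Let $M\ge2$ and $\sigma,\nu>0$. There is $A_0=A_0(M)$ such that, for $A\ge A_0$, every stabilizing policy satisfies

$$V\ge A^4\Lambda W/C,\qquad P\ge A^2V/C .$$

*Proof:* See Appendix B. ∎

**Corollary 1 (Optimal Variance and SNR).** Fix $M\ge2$ and let $A\to\infty$. The infima over CD gains and stabilizing policies satisfy

$$\inf V=\Theta(A^4\Lambda\,\sigma_w^2),\qquad \inf\mathrm{SNR}^{\rm up}=\Theta(A^6\Lambda),\qquad \inf\mathrm{SNR}^{\rm dn}=\Theta(A^6\Lambda).$$

A single design attains all three orders.

*Proof:* For the lower bounds, use $W\ge\max\{\sigma_w^2,A^2\nu^2,\sigma_d^2\}$ in Theorem 3. For the upper bounds, take $\sigma_d^2=A^2\nu^2=\sigma_w^2$ in Theorem 2. ∎

With an SNR budget $\bar\gamma\to\infty$ on each link, the largest stabilizable growth rate is therefore

$$\log|a|^2=\big(\tfrac13+o(1)\big)\log\bar\gamma .$$

The benchmark with CSI attains the coefficient $1$. Without CSI and without reciprocity, no $|a|>1$ can be stabilized.

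**Remark 2.** A data beam orthogonal to $\mathbf y_n$ leaves $c_n$ unchanged. By (2), it reaches the plant only through the term $\nu^2\|\mathbf t_n\|^2/q_n$. The state report thus also supplies a zero-forcing direction for serving a CU. Theorem 3 covers such transmissions, but we do not characterize the resulting rate–variance trade-off.

**Remark 3.** The constants are not optimized, and $A_0$ is very large. For moderate $A$, Theorem 2 asserts only stabilizability with finite power.

## V. Conclusion

This paper analyzed the JDCC control loop with a fixed-gain device, a scalar plant, and reciprocal Rayleigh fading that is independent across intervals and unknown to all nodes. Sharing one unknown gain between observation and actuation removes the uncertainty threshold for nonlinear policies. For fixed $M\ge2$ and large poles, the optimal variance and both minimum SNRs were determined within constant factors. Imperfect reciprocity, vector plants, and the best simultaneous CU rate remain open.

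## Appendix A: Proof of Theorem 2

Rescale so that $W=1$, which gives $\sigma\le1$ and $\nu\le1/A$. In Steps 1–4, $A$ is large. Every fixed power of $A$, $K$ or $2^L$ is then $Q^{o(1)}$, and $K^2\le C\Lambda$. For $G\sim\mathrm{Gamma}(M,1)$ with $M\ge2$,

$$\Pr(G\le t)\le t^2,\qquad \mathbb E[1/G]\le1,\qquad \Pr(G>t)\le2^Me^{-t/2}. \tag{5}$$

Since $|1/\rho_n-\rho_n/q_n|\le\nu^2/\rho_n^3$, Lemma 1 shows that applying $c$ gives

$$\Big|\rho_{n+1}-A|\rho_n+c/\rho_n|\Big|\le\frac{|c|}{A\rho_n^3}+\Big(1+\frac{|c|}{\rho_n\|\mathbf y_n\|}\Big)|\zeta_n| . \tag{6}$$

Idling gives $|\rho_{n+1}-A\rho_n|\le|\zeta_n|$.

In Steps 1–3 we consider one episode and condition on its past, including its initial state $x_0$. By Lemma 1, the variables $G_n$ and $\zeta_n$ are independent with fixed laws, whatever the BS does.

**Step 1: A good event.** The locking update is $d_{j+1}=\psi(d_j,\gamma_j)$, where

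$$\psi(d,\gamma)=\begin{cases}\min\{Ad,\ d/2+K(3+2\gamma)\},&\gamma\le Q,\\ Ad,&\gamma>Q.\end{cases}$$

This function is nondecreasing in both arguments. Put $\bar\gamma_j=2/\sqrt{G_{41+L+j}}$, and define $\bar d_0=d_0$ and $\bar d_{j+1}=\psi(\bar d_j,\bar\gamma_j)$. By (5), $\|\bar\gamma_j\|_2\le2$ and $\Pr(\bar\gamma_j>t)\le16/t^4$.

We have $\psi(d,\gamma)\le d/2+K(3+2\gamma)+Ad\,\mathbf 1\{\gamma>Q\}$. Given $d_0$, Minkowski's inequality yields $\|\bar d_{j+1}\|_2\le\frac34\|\bar d_j\|_2+7K$. Hence

$$\|\bar d_j\|_2\le(3/4)^jd_0+28K . \tag{7}$$

Next, $\psi(d,\gamma)\le Ad$ always, and $\psi(d,\gamma)\le3d/4$ when $d\ge\sqrt Q$ and $\gamma\le Q^{1/4}$. With $p=400$, it follows that

$$\mathbb E\,\psi(d,\bar\gamma_j)^p\le\big((3/4)^p+16A^p/Q\big)d^p+A^pQ^{p/2}\le(0.8d)^p+A^pQ^{p/2}.$$

Thus $\mathbb E[\bar d_j^{\,p}\mid d_0]\le(0.8^jd_0)^p+2A^pQ^{p/2}$. Markov's inequality gives $\Pr(\bar d_j>T_j)\le Q^{-199}$.

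Let $\mathcal E$ be the event that all of the following hold:

1. $\rho_1\ge Q^{10}$.
2. $|\zeta_n|\le K$ and $G_n\le Q$ for $1\le n\le41+L+N$.
3. Fewer than 40 of $G_1,\dots,G_{40+L}$ are below $1/Q$.
4. $\bar d_j\le T_j$ for $0\le j\le N$.

The state $x_1$ is complex Gaussian with variance at least $Q^{100}$, so the first condition fails with probability at most $Q^{-80}$. The other three fail with probabilities at most $2N(Q^{-200}+2^Me^{-Q/2})$, $(40+L)^{40}Q^{-80}$ and $(N+1)Q^{-199}$. Therefore

$$\Pr(\mathcal E^c)\le Q^{-70}. \tag{8}$$

**Step 2: Tracking on $\mathcal E$.**

*Listening.* For $1\le n\le40$, we have $Q^{10}\le\rho_n\le\rho_{41}\le(2A)^{40}\rho_n$ and $\rho_n^2\le q_n\le2\rho_n^2$. All these $G_n$ are at most $Q$, and at least one is at least $1/Q$. Hence

$$(2A)^{-40}Q^{-1/2}\rho_{41}\le\hat\rho\le\sqrt{2Q}\,\rho_{41}.$$

Focusing thus starts with $\rho_{41}\in[\ell_-,\ell_+]$ and $\ell_-\ge Q^8$.

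*Focusing.* The endpoint $\ell_-$ never decreases. The quantity $\lambda=\log(\ell_+/\ell_-)$ starts at $2\log Q$. It becomes $\lambda+2/Q$ after an idle step and $f(\lambda)+2/Q$ after an active step, where

$$f(\lambda)=\log\cosh(\lambda/2)\le\min\{\lambda/2,\ \lambda^2/8\}.$$

In particular, $\ell_+/\ell_-\le2Q^2$ throughout.

If $\rho_n\in[\ell_-,\ell_+]$, the right side of (6) is at most $Q^4$ in an active step. The idle error is at most $K$. The factors $e^{\pm1/Q}$ widen each end of the interval by at least $Q^7/2$. By Lemma 2(a), the interval therefore continues to contain the state magnitude.

An idle step requires $G_n<Q^{-2}$, so at least $L-40$ steps are active. Since $f$ is increasing and 1-Lipschitz, the final $\lambda$ is at most $f^{\circ(L-40)}(2\log Q)+2L/Q$.

After $\lceil\log_2(2\log Q)\rceil$ iterations of $f$, the value is at most $1$. After $\lceil\log_2\log A\rceil$ more, it is at most $8A^{-2}$. The total number is $(2/\log2+o(1))\log\log A\le L-40$. Thus the final $\lambda$ is at most $9A^{-2}$, and locking starts with

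$$|\rho_n-r_0|\le10r_0/A^2\le d_0-K .$$

*Locking.* We prove by induction that

$$|\rho_n-r_j|\le d_j-K,\qquad d_j\le\bar d_j . \tag{9}$$

Assume (9) at step $j<N$. By (4), $r_j/2\le\rho_n\le2r_j$. Hence $\gamma_j\le\bar\gamma_j$, and monotonicity gives $d_{j+1}\le\bar d_{j+1}$. Also $d_j\le T_j$ and $\|\mathbf y_n\|\le36A^2\sqrt{2Q}\,T_j\le QT_j$, so the episode does not end early.

After an idle step, the error is at most $A(d_j-K)+K\le d_{j+1}-K$.

In an active step, $|\rho_n-r_j^2/\rho_n|\le3d_j$. Lemma 2(b) then gives

$$0\le A|\rho_n+c/\rho_n|-r_{j+1}\le\frac{9A^2d_j^2}{2r_{j+1}}=\frac{d_j}2 .$$

The right side of (6) is at most $K+K(1+2\gamma_j)$. The total error is therefore at most $d_j^\sharp-K$, which proves (9).

On $\mathcal E$, the episode thus has full length, and every locking step satisfies

$$\rho_n\le36A^2\bar d_j,\qquad \|\mathbf t_n\|\le18A^3\bar d_j\bar\gamma_j . \tag{10}$$

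**Step 3: Cost of an episode.** Let $\tau$ be the start of the next episode. Put $X=|x_0|+Q^{50}$ and

$$Z=|x_\tau|^2+\sum_{n<\tau}\big(|x_n|^2+\|\mathbf t_n\|^2\big).$$

We first bound $Z$ without assuming $\mathcal E$, using $\rho_{n+1}\le A\rho_n+\|\mathbf h_n\|\|\mathbf t_n\|+|\xi_n|$.

The states up to time 41, and $\hat\rho$, have $L^4$ norm at most $QX$. During focusing, $\ell_+\le(3A)^LQ\hat\rho\le Q^3\hat\rho$, and so $\|\mathbf t_n\|\le AQ\ell_+\le Q^5\hat\rho$. These later channels are independent of $\hat\rho$. Hence all states up to time $41+L$ have $L^4$ norm at most $Q^8X$. We also obtain

$$\|d_0\|_4\le Q^4X,\qquad \|T_j\|_4\le Q+0.8^jQ^5X .$$

At a locking step that does not end the episode, $\|\mathbf t_n\|\le AQr_j\le Q^2T_j$ and $\|\mathbf y_n\|\le QT_j$. By (5),

$$\mathbb E\big[\rho_n^4\,\mathbf 1\{\|\mathbf y_n\|\le QT_j\}\,\big|\,\mathcal F_n\big]\le\rho_n^4\,(Q^2T_j^2/q_n)^2\le(QT_j)^4 .$$

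So $\rho_{n+1}$, restricted to the event that step $j$ is reached and is not final, has $L^4$ norm at most $CQ^2\|T_j\|_4$. The final step is idle. Summing with Minkowski's inequality gives $\|Z\|_2\le Q^{17}(X^2+N)$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E[Z\mathbf 1_{\mathcal E^c}]\le Q^{-18}(X^2+N). \tag{11}$$

The phases before locking cost at most $Q^{17}X^2$ in expectation. For the locking phase on $\mathcal E$, use (7), (10), and the independence of $\bar\gamma_j$ and $\bar d_j$. On $\mathcal E$ we also have $\rho_\tau\le36A^3\bar d_N+K$, whose second moment is at most $Q^{-18}(X^2+N)$.

Combining these bounds with (11) and $X^2\le2|x_0|^2+2Q^{100}$ yields

$$\begin{aligned}\mathbb E\sum_{n<\tau}|x_n|^2&\le CA^4K^2N+CQ^{17}|x_0|^2,\\ \mathbb E\sum_{n<\tau}\|\mathbf t_n\|^2&\le CA^6K^2N+CQ^{17}|x_0|^2,\\ \mathbb E|x_\tau|^2&\le\tfrac12|x_0|^2+CQ^{-18}N .\end{aligned} \tag{12}$$

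**Step 4: Long-run averages.** Return to global time. Let $\tau_i$ be the episode starts, and let $J$ count those before time $n$. Each episode has length at most $2N$ and conditional mean length at least $N/2$. Hence $\mathbb EJ\le2n/N+4$.

The sum $S=\sum_i\mathbb E[|x_{\tau_i}|^2\mathbf 1\{\tau_i<n\}]$ is finite by (12), and it satisfies

$$S\le\mathbb E|x_0|^2+S/2+CQ^{-18}N\,\mathbb EJ .$$

Sum the first two lines of (12) over these episodes, insert the resulting bound on $S$, and divide by $n$. This gives $V\le CA^4K^2$ and $P\le CA^6K^2$.

**Step 5: Arbitrary $A>1$.** Choose $k$ with $A^k\ge A_0$ and transmit only at multiples of $k$. The sampled loop has the form (1), with pole $a^k$, transmit vector $a^{k-1}\mathbf t_n$, and a larger Gaussian noise. Steps 1–4 stabilize it with finite power. Each intermediate state has second moment at most twice that of the next sampled state, plus a constant. ∎

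## Appendix B: Proof of Theorem 3

Again let $W=1$ and let $A$ be large. Put $q=\rho^2+\nu^2$ and $g_c(\rho)=A\rho|1+c/q|$. By Lemma 1, given $(\mathcal F_n,\mathbf y_n)$, the magnitude $\rho_{n+1}$ has the law of $|g_{c_n}(\rho_n)+s_n\zeta|$ with $\zeta\sim\mathcal{CN}(0,1)$.

For $g\ge0$ and $v\ge\max\{g,s\}$, the density of $|g+s\zeta|$ at $v$ is

$$\frac{v}{\pi s^2}\int_{-\pi}^{\pi}e^{-|ve^{i\phi}-g|^2/s^2}d\phi\ \ge\ \frac1{5s}\,e^{-(v-g)^2/s^2}. \tag{13}$$

To see this, use $|ve^{i\phi}-g|^2\le(v-g)^2+v^2\phi^2$ and integrate over $|\phi|\le s/v$.

Call $I=[R-\delta,R]$ *admissible* if $0<\delta\le R/2$. On such an interval, $q$ varies by a factor of at most $4$. Let $U_I$ be the uniform law on $I$, and put $\beta=2^{-9}$.

**Lemma 3 (Image of an Interval).** Let $I$ be admissible and $c\in\mathbb C$. Write $g_c(I)=[g_-,g_+]$ and $\Delta=g_+-g_-$.

(a) The function $g_c$ is $(C\Delta/\delta)$-Lipschitz on $I$.

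(b) If $R\ge6\nu$, then $\Delta g_+\ge A^2\delta^2/16$ and $\Delta/g_+\ge\beta(\delta/R)^2$.

*Proof:* (a) Markov's polynomial inequality [12] states that a real polynomial $\Pi$ of degree at most 6 satisfies $\sup_I|\Pi'|\le72\sup_I|\Pi|/\delta$. Also $|q'/q|\le2/\delta$ on $I$. Hence $\sup_I|F'|\le C\sup_I|F|/\delta$ whenever $F$ is a complex polynomial of degree at most 6 divided by $q$ or $q^2$.

If $g_-\le g_+/2$, apply this to $F=A\rho(q+c)/q$, using $|F|=g_c$ and $g_+\le2\Delta$. Otherwise apply it to $F=g_c^2-g_-^2$, using $|F|\le2\Delta g_+$ and $g_c\ge g_+/2$.

(b) On $I$ we have $\omega=\nu^2/q\le1/10$. Differentiating twice in $\rho$ gives

$$\frac{(g_c^2)''}{A^2}=2-2\omega(6-8\omega)\frac{\operatorname{Re}c}{q}+(6-28\omega+24\omega^2)\frac{|c|^2}{q^2}\ \ge\ 1+\frac{|c|^2}{q^2}.$$

With $\bar q=R^2+\nu^2$, we also have $g_+^2\le32A^2R^2(1+|c|^2/\bar q^2)$. Therefore $(g_c^2)''\ge\max\{A^2,\ g_+^2/(32R^2)\}$ on $I$. Comparing the endpoints of $I$ with its midpoint gives

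$$2\Delta g_+\ge g_+^2-g_-^2\ge\frac{\delta^2}8\max\Big\{A^2,\frac{g_+^2}{32R^2}\Big\}. \qquad ∎$$

Put $s_*=(80M)^{-1/2}$.

**Lemma 4 (Cost of a Noisy Step).** For every policy, on the event $s_n\ge s_*$,

$$\mathbb E\Big[\sum_{j\ge1}2^{-j}\rho_{n+j}^2\,\Big|\,\mathcal F_n,\mathbf y_n\Big]\ge A^4\Lambda/C .$$

*Proof:* Condition on $(\mathcal F_n,\mathbf y_n)$. Set $m=\lfloor\log_2\log A\rfloor-5$ and $H^2=\frac m2\log A$, so that $H^2\ge\Lambda/2$.

*Construction of intervals.* To *trim* $[R-\delta,R]$ means to replace it by $[R/2,R]$ if $\delta>R/2$. We build admissible intervals $I_j=[R_j-\delta_j,R_j]$, each depending on $\mathbf y_{n+1},\dots,\mathbf y_{n+j-1}$. Let $j_*\le\infty$ be the first index at which trimming changes the interval.

With $g=g_{c_n}(\rho_n)$, let $I_1$ be the trimmed version of $[g+s_n,\,g+Hs_n]$. Then $\delta_1\ge Hs_n/2\ge1$. By (13), the law of $\rho_{n+1}$ dominates $e^{-H^2}U_{I_1}/5$. If $j_*>1$, it also gives $I_1$ mass at least $1/C$.

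Given $I_j$ and the observations up to $\mathbf y_{n+j}$, the policy fixes $c$ and $\|\mathbf t\|$. The noise level in (2) is then a function of $\rho$. On $I_j$ it lies in $[\bar s/2,\bar s]$, where $\bar s$ is its maximum. In the notation of Lemma 3, let $I_{j+1}$ be the trimmed version of

$$I'=[g_-+2\bar s,\ g_++3\bar s].$$

Before trimming, the length is $\Delta+\bar s$ and the right endpoint is $g_++3\bar s$. If $R_j\ge6\nu$, Lemma 3(b) gives, with or without trimming,

$$\delta_{j+1}R_{j+1}\ge\beta A^2\delta_j^2,\qquad \delta_{j+1}/R_{j+1}\ge\beta(\delta_j/R_j)^2 . \tag{14}$$

*Propagation of probability.* By (13), starting from $\rho\in I_j$, the next magnitude has density at least $1/(C\bar s)$ on $[g_c(\rho)+\bar s,\ g_c(\rho)+4\bar s]$. This has two consequences.

First, from any $\rho\in I_j$, the next magnitude lies in $I'$ with probability at least $1/C$.

Second, the transition maps $U_{I_j}$ to a law dominating $U_{I_{j+1}}/C$. Indeed, for $v\in I'$ choose $\rho^\circ\in I_j$ with $v-g_c(\rho^\circ)\in[2\bar s,3\bar s]$. By Lemma 3(a), a fraction at least $\min\{1,\bar s/\Delta\}/C$ of $I_j$ satisfies $|g_c(\rho)-g_c(\rho^\circ)|\le\bar s$. The density at $v$ is therefore at least $1/(C(\Delta+\bar s))$. Trimming keeps at least half the length of $I'$.

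Let $\tilde{\mathbb P}$ be the law that recursively draws $\mathbf y_{n+j}$ from $\mathcal{CN}(\mathbf 0,(\min_{I_j}q)\,\mathbf I_M)$. Whenever $\rho_{n+j}\in I_j$, the true density of $\mathbf y_{n+j}$ is at least $4^{-M}$ times this density.

Let $\mu_1$ be the law of $\rho_{n+1}$ restricted to $I_1$. Let $\mu_{j+1}$ be $4^{-M}$ times the image of $\mu_j$ under the transition, restricted to $I_{j+1}$. By induction, the joint law of $(\mathbf y_{n+1},\dots,\mathbf y_{n+j-1},\rho_{n+j})$ dominates $\tilde{\mathbb P}(d\mathbf y)\,\mu_j(d\rho)$. The two consequences above give a constant $\theta\in(0,1/2)$, depending only on $M$, such that

$$\mu_j\ge(2\theta)^je^{-H^2}U_{I_j}\ \text{ for all }j,\qquad \mu_j(I_j)\ge(2\theta)^j\ \text{ for }j<j_* .$$

Put $\pi_j=1$ for $j<j_*$ and $\pi_j=e^{-H^2}$ otherwise. Since $\rho\ge R_j/2$ on $I_j$,

$$\mathbb E\sum_{j\ge1}2^{-j}\rho_{n+j}^2\ \ge\ \frac14\,\tilde{\mathbb E}\sum_{j\ge1}\theta^j\pi_jR_j^2 . \tag{15}$$

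*A pathwise bound.* Let $\eta=\beta s_*\theta^{3/2}/6$. We claim that, for every observation sequence, some term of the last sum is at least $\eta^2A^4H^2$. Suppose not. Then $R_j\le\eta A^2H\theta^{-j/2}$ for $j<j_*$. Define

$$b_j=\frac{\beta\theta^{1+j/2}\delta_j}{\eta H}.$$

We have $b_1\ge3$, and $b_j\le A^2$ for $j<j_*$. The first inequality in (14) gives $b_{j+1}\ge b_j^2$ for $j+1<j_*$. This also keeps $\delta_j\ge\delta_1\ge1$, so the condition $R_j\ge6\nu$ holds throughout the induction. Thus $3^{2^{j-1}}\le A^2$ for $j<j_*$, which forces $j_*\le m+9$.

At $j=j_*$ we have $\delta_j/R_j=1/2$. We also have $R_j\ge1$, by (14) if $j_*>1$ and by $\delta_1\ge1$ otherwise. For $j=j_*+i$ with $0\le i\le m$, induction using (14) gives

$$\beta\,\delta_j/R_j\ge(\beta/2)^{2^i}\ge A^{-1/4},\qquad R_{j+1}^2\ge\beta A^2\delta_j^2\ge AR_j^2 .$$

The term with index $j_*+m$ is therefore at least

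$$\theta^{2m+9}e^{-H^2}A^m=\theta^{2m+9}A^{m/2}\ge A^5>\eta^2A^4H^2 .$$

This contradiction proves the claim, and (15) proves the lemma. ∎

**Variance bound.** We may assume $V\le A^5$, since otherwise the bound already holds. It suffices to show that

$$\liminf_{k\to\infty}\frac1k\sum_{n=1}^k\Pr(s_n\ge s_*)\ge\frac1{10}. \tag{16}$$

Indeed, averaging Lemma 4 over $n$ then gives $V\ge A^4\Lambda/C$, because the weights $2^{-j}$ sum to one.

If $\sigma\ge s_*$, then (16) is immediate. Otherwise $A^2\nu^2\ge1/2$. Let $\chi_n=\mathbf 1\{|c_n|\ge q_n/2\}$.

- If $\chi_n=0$, then $g_{c_n}(\rho_n)\ge A\rho_n/2$.
- If $\chi_n=1$, then $\|\mathbf t_n\|\ge A|c_n|/\|\mathbf y_n\|$ gives $s_n^2\ge1/(8G_n)$.

Jensen's formula gives

$$\mathbb E\log|g+s\zeta|=\mathbb E\log\max\{g,s|\zeta|\}\ge\max\{\log g,\ \log s-1\}.$$

Using $\log\rho\le3\log A+\rho^2/A^6$, we obtain in both cases

$$\mathbb E[\log\rho_{n+1}\mid\mathcal F_n,\mathbf y_n]-\log\rho_n\ge\log\frac A2-4\chi_n\log A-\frac{\rho_n^2}{A^6}-G_n-3 .$$

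Take expectations and sum over $1\le n\le k$. The left side telescopes and is at most $O(\log k)$, since $\mathbb E\rho_{k+1}^2=O(k)$ and $\mathbb E\log\rho_1\ge\log\sigma-1$. Hence

$$\liminf_{k\to\infty}\frac1k\sum_{n=1}^k\mathbb E\chi_n\ge\frac{\log(A/2)-M-4}{4\log A}\ge\frac15 .$$

If $\chi_n=1$ and $G_n\le10M$, then $s_n\ge s_*$. Since $\Pr(G_n>10M)\le1/10$, this proves (16).

**Power bound.** The event $\|\mathbf h_n\|^2\le2M$ is independent of $x_n$ and has probability at least $1/2$. On it, (1) gives $A\rho_n\le\rho_{n+1}+\sqrt{2M}\,\|\mathbf t_n\|+|\xi_n|$. Squaring and averaging yields

$$A^2V/2\le3V+6MP+3\sigma^2 .$$

Since $\sigma^2\le V<\infty$, we conclude that $P\ge(A^2-12)V/(12M)$. ∎
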